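# When a Crowd Counts as Gaussian Noise: Identifiability in Any Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential identifiability sets privacy parameters by the probability of identifying an individual. This probability is easy to compute when the adversary knows every other record. We study the adversary who does not. Suppose that a fixed vector of sums is released with Gaussian noise of standard deviation $\sigma$, and that $n$ independent records are unknown, each within a set of diameter $\Delta$. If $\sigma$ is a large enough multiple of $\Delta\sqrt{\log n}$, these records protect a target as well as Gaussian noise with the same covariance. This holds up to a factor arbitrarily close to one, down to inverse-polynomial error rates, for any number of queries and any dependence among attributes. For candidates at most one standard deviation apart, the posterior has an approximate closed form and a linear attack is nearly optimal.

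The order $\sqrt{\log n}$ is necessary. Below it, and for Laplace noise even of scale $n^c$ with a small constant $c>0$, unknown records can have large variance and give almost no protection. In the same ranges, assuming Learning with Errors is hard, there are queries for which no efficient attack approaches the optimal one.

## Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy; G.3 [**Probability and Statistics**]: Multivariate statistics

## General Terms

Security, Theory

## Keywords

Identifiability; Differential Privacy; Central Limit Theorem

## 1. INTRODUCTION

Privacy regulation asks how likely it is that a person can be identified. Lee and Clifton [22] proposed making this probability the parameter of a privacy mechanism, in place of the $\epsilon$ of differential privacy [15]. They calibrated noise against an adversary who knows all records but one. When more records are unknown, their risk becomes a sum over exponentially many possible worlds.

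The case they left is the one that matters most in practice. Aggregate statistics are commonly considered safe because the other people in the database hide the target. The usual argument treats this crowd as extra Gaussian noise. If $V$ is the covariance of the crowd plus the added noise, a target who contributes $v$ should be as hard to detect as a standard normal variable shifted by

$$\|v\|_*=\sqrt{v^\top V^{-1}v}. \tag{1}$$

The central limit theorem does not justify this in high dimension. With many queries, the response can be far from Gaussian, and the adversary may use any nonlinear feature of it. We show that the argument can fail completely.

We also show that a little Gaussian noise makes it correct. Suppose the crowd has $n$ independent members, each of whose contributions the adversary knows to within $\Delta$. Noise of order $\Delta\sqrt{\log n}$ lets us count the *entire* covariance of the crowd, in every direction and in any dimension (Theorem 1). This yields a formula for the identifiability risk (Theorem 2) and a rule for keeping it below $\rho$ with high probability (Corollary 1).

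The amount and the type of noise both matter. With Gaussian noise of a smaller order, or with Laplace noise up to a small power of $n$, there are queries for which ignorance of the crowd costs the adversary almost nothing (Theorem 3). Under a standard lattice assumption, there are others for which the optimal attack cannot be approached efficiently (Theorem 4).

## 2. RELATED WORK

Li et al. [24] placed differential identifiability and differential privacy in one framework, indexed by the adversary's priors. The use of the adversary's uncertainty in place of noise is studied as noiseless or distributional privacy [5, 8, 11, 14]. The guarantees known to us for sums treat scalar queries or special distributions, or use a normal approximation. Likewise, the binomial mechanism [1] has Gaussian-like privacy, but relies on independent noise in each coordinate.

Linear attacks on aggregate statistics go back to Homer et al. [19], and were analyzed in [16, 31]. The closest statement to ours is by Azize and Basu [2]. They show that the Mahalanobis distance governs the optimal attack asymptotically, when attributes are independent. Oakley et al. [28] handle dependent attributes by exact probabilistic inference. We allow arbitrary dependence within a record and give finite-sample bounds, at the price of some added noise.

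Quantitative multivariate central limit theorems [7, 17] have errors that grow with the dimension. Rates in Fisher information [20] require conditions such as a Poincaré inequality, which discrete records do not satisfy. Dong, Su and Zhang [13] obtain Gaussian privacy curves for certain log-concave noise distributions in most directions. To our knowledge, no earlier result covers arbitrary bounded independent summands, in all directions, without dependence on dimension.

Our proof borrows several ideas: duplicate variables from statistical mechanics [21], Gaussian shifts from lattice theory [3], an inverse-matrix potential [6], and Gaussian comparison by interpolation [27]. The scale $\sqrt{\log n}$ is familiar from lattice smoothing [25]. Lemma 2 concerns an Ising model with negative semidefinite interactions. Related models are studied algorithmically in [4, 18, 26].

## 3. PRELIMINARIES

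### 3.1 Notation

A database $D$ is a multiset of records from a finite universe. The query is additive and fixed in advance: $f(D)=\sum_{x\in D}f(x)\in\mathbb R^d$. Except in Section 4.3, the mechanism adds noise $Z\sim N(0,\sigma^2I)$.

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$. A *test* is a measurable function $\psi:\mathbb R^d\to[0,1]$.

**Table 1: Notations**

| | |
|---|---|
| $X_j$, $C_j$ | Contribution of crowd member $j$, and its covariance |
| $Q=\sum_{j=1}^nX_j$ | Contribution of the crowd |
| $Y=Q+Z$, $p$ | Crowd plus noise, and its density |
| $V=\sigma^2I+\sum_jC_j$ | Covariance of $Y$ |
| $v_1,\dots,v_m$ | Contributions of the candidates |

### 3.2 Adversary Model

The adversary knows the universe, the mechanism, and any number of records, which it subtracts from the response. There remain one *target* and a *crowd* of $n\ge1$ records.

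Given the adversary's knowledge, $X_1,\dots,X_n$ are independent. Each $X_j$ has a known distribution $\nu_j$, with finite support of diameter at most $\Delta$. The distributions may differ.

The target is independent of the crowd, and is candidate $i$ with prior probability $\pi_i$. The adversary then sees $R=Y+v_i$. Absence from the database can be modeled as a candidate with $v_i=0$. The bound $\Delta$ applies only to the crowd, so it can be much smaller than the sensitivity of $f$.

### 3.3 Problem Statement

Following [22], the *identifiability risk* of candidate $i$ is the posterior

$$\Gamma(i)=\frac{\pi_i\,p(R-v_i)}{\sum_l\pi_l\,p(R-v_l)}.$$

We wish to compute $\Gamma$ and keep it below a given $\rho$. The difficulty is that $p$ has a term for every possible crowd. We will replace the sensitive range of [22] by the following quantity.

DEFINITION 1 (EFFECTIVE RANGE). *The effective range of the query is $\mu=\max_{i,j}\|v_i-v_j\|_*$, with the norm of Equation (1).*

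### 3.4 Known Inequalities

We use two classical facts. A marginal of a log-concave function is log-concave (Prékopa [29]). If a probability density is the product of a log-concave function and a Gaussian density with covariance $K$, then its covariance is $\preceq K$ (Brascamp and Lieb [9]).

## 4. GAUSSIAN COVER

Let $z_\delta(\alpha)$ be the value of $\Phi^{-1}$ at the point of $[\delta,1-\delta]$ nearest to $\alpha$.

DEFINITION 2 (GAUSSIAN COVER). *$Y$ gives $(\gamma,\delta)$-Gaussian cover if, for every $v\in\mathbb R^d$ and every test $\psi$,*

$$\big|z_\delta(\mathbb E\psi(Y+v))-z_\delta(\mathbb E\psi(Y))\big|\le(1+\gamma)\|v\|_* .$$

For Gaussian $Y$, the Neyman–Pearson lemma gives this inequality with $\gamma=0$ and no truncation. That is the guarantee of Gaussian differential privacy [12]. The definition asks for nearly the same guarantee at all error rates down to $\delta$.

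### 4.1 Achieving Gaussian Cover

Fix $\gamma,\delta\in(0,\frac12]$ and assume

$$\sigma\ \ge\ \frac{64\,\Delta}{\gamma}\sqrt{\ln\frac{n}{\gamma\delta}}. \tag{2}$$

Rescale so that $\sigma=1$, and put

$$\eta=\gamma/14,\qquad \xi=e^{-\eta^2/(4\Delta^2)},\qquad \omega=e^{-\pi^2/(72\Delta^2)}.$$

Condition (2) gives

$$\Delta^2\le\eta/2,\qquad \xi\le(\gamma\delta/n)^5,\qquad \omega\le\xi^2,\qquad n\omega\le1/100. \tag{3}$$

Our main task is to bound the curvature

$$H(y)=-\nabla^2\ln p(y)=I-\operatorname{Cov}(Q\mid Y=y),$$

which would equal $V^{-1}$ for Gaussian $Y$. We first bound $H$ in terms of the disagreement between two possible worlds drawn from the posterior. We then show that these worlds disagree almost as much as two worlds drawn from the prior.

**An estimate for cosines.** Fix vectors $a_1,\dots,a_n$ of length at most $\Delta$. Let $g\sim N(0,I)$ and $t_j=\langle a_j,g\rangle$. Let $\cos_+t$ equal $\cos t$ on $[-\pi/2,\pi/2]$ and zero elsewhere. For $0\le i\le n$ and $\theta\in\mathbb R^n$, define

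$$F_{i,\theta}(g)=\prod_{j\le i}\cos_+(t_j-\theta_j)\prod_{j>i}|\cos(t_j-\theta_j)|,\qquad W_i=\sup_\theta\mathbb EF_{i,\theta}.$$

Translating $g$ only changes $\theta$. Hence, for every $y\in\mathbb R^d$,

$$\mathbb E\big[e^{\langle y,g\rangle}F_{i,\theta}(g)\big]=e^{|y|^2/2}\,\mathbb EF_{i,\theta}(g+y)\le e^{|y|^2/2}W_i. \tag{4}$$

LEMMA 1. *$W_n=\mathbb EF_{n,0}$ and $W_0\le(1+6n\omega)W_n$.*

PROOF. The function $\theta\mapsto\mathbb EF_{n,\theta}$ is even, and it is log-concave by Prékopa's theorem. Its maximum is therefore at $0$.

Taking $y=\pm ua_i/\Delta^2$ in (4) gives, for $u\ge0$,

$$\mathbb E\big[\mathbf 1\{\pm t_i\ge u\}F_{i,\theta}\big]\le e^{-u^2/(2\Delta^2)}W_i. \tag{5}$$

Divide the line into intervals $I_k=[(2k-1)\pi/6,(2k+1)\pi/6]$. On each $I_k$, the function $|\cos(t-\theta_i)|$ is bounded by a single translate of $\cos_+$. Indeed, if it has no zero in $I_k$, it equals such a translate there. Otherwise it is at most $\sin(\pi/3)=\cos(\pi/6)\le\cos_+(t-k\pi/3)$.

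Split $\mathbb EF_{i-1,\theta}$ according to the interval containing $t_i$, make this replacement, and use (5) for $k\ne0$. We obtain

$$W_{i-1}\le\Big(1+2\sum_{k\ge1}\omega^{(2k-1)^2}\Big)W_i\le(1+3\omega)W_i.$$

Finally, $(1+3\omega)^n\le1+6n\omega$ by (3). □

LEMMA 2. *Let $M=\sum_ja_ja_j^\top$ and $a(s)=\sum_js_ja_j$. Draw $s\in\{\pm1\}^n$ with probability proportional to $e^{-|a(s)|^2/2}$. Then*

$$I-\mathbb E\big[a(s)a(s)^\top\big]\preceq(I+M)^{-1}+25\sqrt{n\omega}\,I.$$

PROOF. The Gaussian characteristic function gives

$$2^{-n}\sum_se^{-|a(s)-y|^2/2}=\mathbb E\Big[e^{-\mathrm i\langle g,y\rangle}\prod_j\cos t_j\Big].$$

Differentiate twice at $y=0$ along a unit vector $v$, and divide by the value at $0$:

$$1-\mathbb E\langle v,a(s)\rangle^2=\frac{\mathbb E[\langle v,g\rangle^2\prod_j\cos t_j]}{\mathbb E[\prod_j\cos t_j]}. \tag{6}$$

Write $w=F_{n,0}$, $W=\mathbb Ew$ and $\bar w=F_{0,0}-w$. Then $|\prod_j\cos t_j-w|=\bar w$, and Lemma 1 gives $\mathbb E\bar w\le6n\omega W$.

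The function $e^{t^2/2}\cos_+t$ is log-concave. Thus $w(g)e^{-|g|^2/2}$ is an even log-concave function times a centered Gaussian density with covariance $(I+M)^{-1}$. By Brascamp–Lieb,

$$\mathbb E[\langle v,g\rangle^2w]\le W\,v^\top(I+M)^{-1}v.$$

Since $x^4\le24\cosh x$, Equation (4) gives $\mathbb E[\langle v,g\rangle^4\bar w]\le24\sqrt e\,W_0\le80W$. Cauchy–Schwarz then gives $\mathbb E[\langle v,g\rangle^2\bar w]\le22\sqrt{n\omega}\,W$. So (6) is at most

$$\frac{v^\top(I+M)^{-1}v+22\sqrt{n\omega}}{1-6n\omega}\le v^\top(I+M)^{-1}v+25\sqrt{n\omega}.\qquad\square$$

**Two possible worlds.** Given $Y$, let $X'$ be an independent draw from the posterior of $X=(X_1,\dots,X_n)$, and let $Q'$ be its sum. From now on,

$$a_j=(X_j-X_j')/\sqrt2,\qquad M=\sum_ja_ja_j^\top .$$

Given $Y=y$, the probability of the pair $(X,X')$ is proportional to

$$\prod_j\nu_j(X_j)\nu_j(X'_j)\cdot e^{-|y-(Q+Q')/2|^2}\cdot e^{-|\sum_ja_j|^2/2}.$$

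Exchanging $X_j$ with $X_j'$ reverses the sign of $a_j$. It leaves $M$ and the first two factors unchanged. So, given $Y$ and the unordered pairs $\{X_j,X_j'\}$, the signs have the distribution of Lemma 2. Also, $\operatorname{Cov}(Q\mid Y)$ is the conditional second moment of $\sum_ja_j$. Therefore

$$H(Y)\preceq\mathbb E\big[(I+M)^{-1}\mid Y\big]+25n\xi I. \tag{7}$$

It remains to compare $I+M$ with $V$. Let $\mathcal F_j$ be generated by the pairs $(X_l,X_l')$ with $l\le j$.

LEMMA 3. *There are $\mathcal F_{j-1}$-measurable variables $r_j\ge0$ with $\mathbb Er_j\le\Delta^2\xi$ and*

$$\mathbb E[a_ja_j^\top\mid\mathcal F_{j-1}]\succeq(1-\eta)^2C_j-r_jI.$$

PROOF. Condition on $Y$ and on all pairs other than the $j$th. Then $X_j$ and $X'_j$ are independent, with densities $L$ and $L'$ relative to $\nu_j$. For a fixed $x$ in the support, Bayes' rule gives

$$\frac1{L(x)}=\sum_{\tilde x}\nu_j(\tilde x)\frac{e^{-|X_j+Z-\tilde x|^2/2}}{e^{-|X_j+Z-x|^2/2}}\le e^{\Delta^2/2}\sum_{\tilde x}\nu_j(\tilde x)e^{\langle Z,\tilde x-x\rangle}.$$

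By Jensen's inequality, the unconditional moments satisfy $\mathbb EL(x)^{-k}\le e^{k^2\Delta^2}$ for $k\ge1$. Markov's inequality with $k=\eta/(2\Delta^2)$ gives $\Pr[L(x)<e^{-\eta}]\le\xi$. The same holds for $L'$, because $(X',Y)$ and $(X,Y)$ have the same law.

Let $b$ and $b'$ be the $\nu_j$-masses of $\{L<e^{-\eta}\}$ and $\{L'<e^{-\eta}\}$. Both have expectation at most $\xi$. Discarding these two sets, we find that the conditional expectation of $a_ja_j^\top$ satisfies

$$\tfrac12\sum_{x,x'}\nu_j(x)\nu_j(x')L(x)L'(x')(x-x')(x-x')^\top\succeq e^{-2\eta}C_j-\tfrac12(b+b')\Delta^2I.$$

Now condition on $\mathcal F_{j-1}$ alone, and take $r_j=\frac12\Delta^2\,\mathbb E[b+b'\mid\mathcal F_{j-1}]$. □

LEMMA 4. *If $\|v\|_*=1$, then*

$$\mathbb E\big(v^\top H(Y)v-1-\gamma\big)_+\le\gamma\delta/4.$$

PROOF. We replace the covariances by the random terms one at a time. With $\kappa=(1-\eta)^5$, let

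$$\Psi_j=v^\top\Big(I+\sum_{l\le j}a_la_l^\top+\kappa\sum_{l>j}C_l\Big)^{-1}v.$$

Then $\Psi_0\le1/\kappa$ and $\Psi_n=v^\top(I+M)^{-1}v$. Fix $j$, and define the $\mathcal F_{j-1}$-measurable quantities

$$B=I+\sum_{l<j}a_la_l^\top+\kappa\sum_{l>j}C_l,\qquad \Psi=v^\top B^{-1}v,\qquad u=B^{-1}v/\sqrt\Psi.$$

Since $B\succeq I$, we have $|u|\le1$. So $x=\langle a_j,u\rangle^2$ and $c=u^\top C_ju$ lie in $[0,\Delta^2]$. The rank-one inverse formula gives

$$\Psi_j/\Psi=1-\frac{x}{1+a_j^\top B^{-1}a_j}\le1-(1-\eta)x.$$

The inequality $(B+\kappa C_j)^{-1}\succeq B^{-1}-\kappa B^{-1}C_jB^{-1}$ gives $\Psi_{j-1}/\Psi\ge1-\kappa c$. Hence

$$\ln(\Psi_j/\Psi_{j-1})\le(1-\eta)^4c-(1-\eta)x.$$

Put $k=\eta/\Delta^2$. For $y\in[0,\eta]$ we have $e^{-y}\le1-(1-\eta)y$. With Lemma 3, this yields

$$\mathbb E\big[e^{-k(1-\eta)x}\mid\mathcal F_{j-1}\big]\le\exp\big(-k(1-\eta)^4c+kr_j\big).$$

It follows that $\Psi_j^k\exp(-k\sum_{l\le j}r_l)$ is a supermartingale. Two applications of Markov's inequality give

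$$\Pr[\Psi_n>e^{2\eta}\Psi_0]\le e^{-k\eta}+\Pr\Big[\sum_jr_j>\eta\Big]\le2n\xi.$$

Outside this event, $\Psi_n\le(1-\eta)^{-7}\le1+\gamma$. In every case, $\Psi_n\le|v|^2\le1+n\Delta^2\le2n$. By (7), Jensen's inequality and (3), the expectation in the lemma is at most

$$2n(2n\xi+25n\xi)=54n^2\xi\le\gamma\delta/4.\qquad\square$$

**From curvature to tests.** Keep $\|v\|_*=1$, and let $\zeta=\gamma\delta/4$ and $\lambda=\sqrt{1+\gamma}$. Define

$$S(y)=-\partial_v\ln p(y),\qquad h(y)=\partial_vS(y)=v^\top H(y)v,\qquad T(y)=v^\top V^{-1}(y-\mathbb EY).$$

When no argument is shown, these are evaluated at $Y$. Since $p$ is a finite Gaussian mixture, we may integrate by parts: $\mathbb E[S\,u(Y)]=\mathbb E[\partial_vu(Y)]$ for the functions $u$ used below. In particular, $\mathbb ES^2=\mathbb Eh$ and $\mathbb E[ST]=1=\mathbb ET^2$. Lemma 4 gives

$$\mathbb E(S-T)^2=\mathbb ES^2-1\le2\gamma. \tag{8}$$

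Next we compare $S$ with $\lambda G$, where $G$ is an independent standard normal variable. For real $a$, let

$$F(t)=\mathbb E\big(\sqrt{1-t}\,S+\sqrt t\,\lambda G-a\big)_+,\qquad 0\le t\le1.$$

Differentiating, and integrating by parts in both $Y$ and $G$, gives

$$F'(t)=\frac12\,\mathbb E\left[\frac{\lambda^2-h}{\lambda\sqrt t}\,\varphi\!\left(\frac{\sqrt{1-t}\,S-a}{\lambda\sqrt t}\right)\right]\ge-\frac{\zeta}{2\sqrt{2\pi t}}.$$

Thus $\mathbb E(S-a)_+\le\mathbb E(\lambda G-a)_++\zeta$.

Given a test $\psi$, put $\beta(t)=\mathbb E\psi(Y+tv)$. Whenever $\beta=\beta(t)$ lies in $[\delta,1-\delta]$, the choice $a=\lambda\Phi^{-1}(1-\beta)$ gives

$$\beta'(t)=\mathbb E[\psi(Y+tv)S]\le a\beta+\mathbb E(S-a)_+\le\lambda\varphi(\Phi^{-1}(\beta))+\zeta.$$

In this range, concavity of $\varphi\circ\Phi^{-1}$ gives $\varphi(\Phi^{-1}(\beta))\ge\delta/2$. So $z_\delta(\beta(t))$ increases at rate at most $\lambda+2\zeta/\delta\le1+\gamma$. Applying this to $1-\psi$ bounds its rate of decrease.

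Finally, we bound the density $p_T$ of $T$ by a standard use of Stein's method [23]. Fix $z$, and let

$$u(x)=\varphi(z)\,\frac{\mathbf 1\{x>z\}-\Phi(x)}{\varphi(x)}.$$

This function jumps by $1$ at $z$ and satisfies $u'(x)=xu(x)-\varphi(z)$ elsewhere. Also $|u|\le1$, because $(1-\Phi)/\varphi$ decreases and $\Phi/\varphi$ increases. Integration by parts and (8) give

$$|p_T(z)-\varphi(z)|=\big|\mathbb E[(S-T)u(T)]\big|\le\sqrt{2\gamma}. \tag{9}$$

Call $\mathbb E\psi(Y+v)-\mathbb E\psi(Y)$ the *advantage* of $\psi$ against $v$. A shift of $Y$ by $tv$ shifts $T$ by $t$, so integrating (9) over $[z-t,z]$ estimates the advantage of a linear test. We have proved:

THEOREM 1. *In the model of Section 3.2, suppose that $\gamma,\delta\in(0,\frac12]$ and that (2) holds. Then, in every dimension $d$:*

*(a) $Y$ gives $(\gamma,\delta)$-Gaussian cover.*

*(b) For every $v\ne0$ and $z\in\mathbb R$, the linear test $\mathbf 1\{v^\top V^{-1}(y-\mathbb EY)>z\|v\|_*\}$ has advantage within $\sqrt{2\gamma}\,\|v\|_*$ of its Gaussian value $\Phi(z)-\Phi(z-\|v\|_*)$.*

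*(c) The Fisher information matrix $J=\mathbb E[\nabla\ln p(Y)\,\nabla\ln p(Y)^\top]$ satisfies $V^{-1}\preceq J\preceq(1+2\gamma)V^{-1}$.*

### 4.2 Computing and Bounding the Risk

Let $\widehat\Gamma$ be the posterior computed as though $Y$ were Gaussian:

$$\widehat\Gamma(i)\ \propto\ \pi_i\exp\big(-\tfrac12\|R-\mathbb EY-v_i\|_*^2\big).$$

This formula needs no enumeration of possible crowds.

THEOREM 2. *Under the assumptions of Theorem 1, if $\mu\le1$, then for any number of candidates and any prior,*

$$\mathbb E\sum_i\big|\Gamma(i)-\widehat\Gamma(i)\big|\le18\sqrt\gamma\,\mu.$$

PROOF. Take $\sigma=1$ and $\mathbb EY=0$. Write $p_w(y)=p(y-w)$ and $g_w(y)=e^{-\|y-w\|_*^2/2}$, abbreviating the subscript $v_i$ to $i$. Let $\bar g=\sum_l\pi_lg_l$. The expectation in the theorem is at most

$$\sum_{i,j}\pi_i\pi_j\int\frac{g_ig_j}{\bar g}\left|\frac{p_i}{g_i}-\frac{p_j}{g_j}\right|dy. \tag{10}$$

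Fix $i,j$. Put $v=v_i-v_j$ and $E(y)=-\partial_v\ln p(y)-v^\top V^{-1}y$. By (8), $\mathbb E[E(Y)^2]\le2\gamma\mu^2$. Along the segment $w=v_j+\theta v$, $0\le\theta\le1$,

$$\frac{d}{d\theta}\,\frac{p_w(y)}{g_w(y)}=\frac{p_w(y)}{g_w(y)}\,E(y-w).$$

Also $1/\bar g\le\sum_l\pi_l/g_l$ by convexity. Hence (10) is at most the largest value, over $i,j,l,w$, of

$$\mathbb E\left[\frac{g_ig_j}{g_wg_l}(w+Y)\,|E(Y)|\right].$$

Expanding the squares bounds the ratio by $\exp(\frac12+x^\top V^{-1}Y)$, where $x=v_i+v_j-w-v_l$. The point $v_i+v_j-w$ lies on the segment, so $\|x\|_*\le1$.

For $u=2V^{-1}x$ we have $|u|^2\le u^\top Vu\le4$. Thus $|\langle u,X_k-\mathbb EX_k\rangle|\le1$ for every $k$. Using $e^t\le1+t+t^2$ on $[-1,1]$ gives $\mathbb Ee^{\langle u,Y\rangle}\le e^{u^\top Vu}\le e^4$. By Cauchy–Schwarz, (10) is at most $e^{5/2}\sqrt{2\gamma}\,\mu\le18\sqrt\gamma\,\mu$. □

Maximizing $\widehat\Gamma$ only requires comparing linear scores. By Theorem 2, this rule identifies the target with probability within $18\sqrt\gamma\,\mu$ of the best possible. For two equally likely candidates and small $\gamma$, the gain over guessing is of order $\mu$, so the relative loss is $O(\sqrt\gamma)$.

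We can now calibrate to a policy parameter $\rho$.

COROLLARY 1. *Let there be $m\ge2$ equally likely candidates. Let $1/m\le\rho<1$ and $\beta,\gamma\in(0,\frac12]$, and set $K=\frac{(m-1)\rho}{1-\rho}$. If (2) holds with $\delta=\beta/K$, and*

$$(1+\gamma)\mu<\Phi^{-1}(\beta)-\Phi^{-1}(\beta/K),$$

*then $\Pr[\max_i\Gamma(i)>\rho]\le\beta/\rho$.*

PROOF. Let $E_i$ be the set of responses with $\Gamma(i)>\rho$, and let $\beta_i=\Pr[Y+v_i\in E_i]$. On $E_i$, the likelihood of $i$ exceeds $K$ times the average of the others. So some $j\ne i$ has $\Pr[Y+v_j\in E_i]\le\beta_i/K$.

If $\beta_i\ge\beta$, the test $(\beta/\beta_i)\mathbf 1_{E_i}$ accepts with probability $\beta$ under $i$ and at most $\delta$ under $j$. This contradicts Theorem 1(a). Hence $\rho\Pr[R\in E_i]\le\beta_i/m<\beta/m$. Sum over $i$. □

The constant $K$ is the one in the calibration of [22]. Their guarantee holds for every response. Ours allows a small failure probability, and in exchange counts the crowd as noise.

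### 4.3 Tightness

We now let the noise coordinates be independent with scale $s\ge1$. They are either $N(0,s^2)$ or Laplace with density $e^{-|z|/s}/(2s)$. As before, $V$ is the covariance of crowd plus noise.

The target is absent or present, and contributes a coordinate vector $v$ when present. The best advantage for an adversary who knows the whole crowd is

$$\mathrm{Adv}^*=\Pr[|Z_1|\le\tfrac12]=\Theta(1/s).$$

Call the noise *thin* if it is Gaussian with $s\le c\sqrt{\ln n}$, or Laplace with $s\le n^c$, where $c=1/603$. In both theorems below, crowd members are present independently with probability $\frac12$. Every individual's contribution has $\ell_1$ norm at most $3$, so $\Delta\le3$.

THEOREM 3. *For infinitely many $n$ there is a query with the following property. Under thin noise, $\|v\|_*\le n^{-1/3}$, yet a polynomial-time test that knows no crowd member's status has advantage $(1-o(1))\mathrm{Adv}^*$.*

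Gaussian cover with $\delta=1/n$ would limit this advantage to $O(n^{-1/3})$, which is far below $\mathrm{Adv}^*$.

PROOF. We give a general construction, which we use again below. Like [10], it exploits periodic structure that survives noise.

Let $P$ be a large integer. Let $B$ be a matrix with at most $P^3$ rows and columns, and entries of magnitude at most $2P^{10}$. For each column $g$, create a block of $\ell=P^{100}$ cells. Each cell contains $L=\ell^5$ individuals. Thus $n\le P^{603}$.

Let $N_{g,i}$ count those present in cell $i$ of block $g$, and let $t_g=\frac1\ell\sum_iN_{g,i}$. The query consists of all deviations $N_{g,i}-t_g$, followed by the vector $Bt$. The target's bit $x$ is added to the last coordinate. The $\ell_1$ bound of $3$ is immediate.

Thin noise has $s\le\sqrt{\ln P}$ in the Gaussian case and $s\le P$ in the Laplace case. In either case,

$$\mathbb E\cos(2\pi Z_1)\ge P^{-20},\qquad\Pr[|Z_1|>P^3]\le e^{-P^2}.$$

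Let $R_{g,i}$ be the noisy deviations. Because the counts are integers,

$$\frac1\ell\sum_ie^{-2\pi\mathrm iR_{g,i}}=e^{2\pi\mathrm it_g}\cdot\frac1\ell\sum_ie^{-2\pi\mathrm iZ_{g,i}}.$$

By Hoeffding's inequality, the last average is within $P^{-45}$ of $\mathbb E\cos(2\pi Z_1)$ for every $g$, except with probability $e^{-P}$. The phases therefore give an estimate $\hat t=t-k+O(P^{-25})$, for some unknown integer vector $k$. Subtracting $B\hat t$ from the second part of the response leaves

$$Bk+xv+Z+O(P^{-12}), \tag{11}$$

where $v$ and $Z$ are restricted to that part and the error bound is coordinatewise.

Now take the $1\times1$ matrix $B=(P^4)$. Reducing (11) modulo $P^4$ recovers $x+Z+O(P^{-12})$, except with probability $O(e^{-P})$. Comparing this with $\frac12$ has advantage $\mathrm{Adv}^*-o(1/s)$.

On the other hand, $t$ is uncorrelated with every deviation and has variance $L/(4\ell)$. Since $n=\ell^6$, we get $\|v\|_*^2\le4\ell/(P^8L)\le n^{-2/3}$. □

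The next result uses the decision Learning with Errors (LWE) assumption [30], in the following form. Let $q\in[P^{10},2P^{10}]$ be prime, and let $A\in\mathbb Z_q^{(P^2+1)\times P}$ and $u\in\mathbb Z_q^P$ be uniform. For some distribution of integer error vectors $e$ with entries in $[-P,P]$, no polynomial-time algorithm distinguishes $(A,Au+e\bmod q)$ from uniform with non-negligible advantage.

THEOREM 4. *Assume LWE. For infinitely many $n$ there is an efficiently samplable distribution of queries with the following property. Under thin noise, and on average over the query, the optimal test has advantage $(1-o(1))\mathrm{Adv}^*$, while every polynomial-time test given the query has advantage $o(\mathrm{Adv}^*)$.*

PROOF. Use the construction above with $B=P^{-4}[A\mid qI]$, representing residues by $0,\dots,q-1$.

*The optimal test.* Multiply (11) by $P^4$. Except with probability $O(e^{-P})$, this reveals $Ak'\bmod q$ with errors below $q/8$, where $k'$ consists of the first $P$ entries of $k$.

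For a fixed nonzero vector modulo $q$, its product with a random row is within $q/4$ of zero with probability at most $2/3$. So the first $P^2$ rows determine $k'\bmod q$, except with probability $q^P(2/3)^{P^2}$ over $A$. The last row then reveals $x$ plus its noise, as in Theorem 3.

*Efficient tests.* Given an LWE challenge $(A,b)$, choose a random bit $x$. Sample a crowd and a response, and add $P^{-4}b$ to the second part of that response.

Suppose $b=Au+e\bmod q$. Then $P^{-4}b=Bk^0+P^{-4}e$ for an integer vector $k^0$ with entries of magnitude at most $P^{12}$. Adding $Bk^0$ has the same effect as adding $k^0_g$ to every count in block $g$. A unit shift of one count changes its law by at most $L^{-1/2}$ in total variation. All these shifts together therefore cost at most $P^{15}\ell/\sqrt L=o(1/s)$. Absorbing $P^{-4}e$ into the noise costs at most $\|e\|_1/(P^4s)=o(1/s)$. So the simulated response is within $o(1/s)$ of a real one.

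Suppose instead that $b$ is uniform. Changing $x$ amounts to shifting the last entry of $b$ by $P^4$. This changes the law of the response by at most $P^4/q=o(1/s)$.

Checking whether a test of advantage $\alpha$ guesses $x$ thus distinguishes the two cases with advantage at least $\alpha/2-o(1/s)$. LWE forces $\alpha=o(1/s)$. □

The optimal test simply compares $\Gamma$ with $\frac12$. Under LWE, then, Theorem 2 has no efficiently computable analogue with small relative error for thin noise, even on typical responses.

## 5. EXAMPLE

Consider releasing the counts of $d$ binary attributes, such as genetic markers. Suppose the adversary does not know $n$ of the other records. These are independent draws from a population with covariance $C$, whose attributes may be correlated in any way. Then $\Delta\le\sqrt d$ and $V=\sigma^2I+nC$.

If $C\succeq c_0I$ for a constant $c_0>0$, then $\mu\le\sqrt{d/(c_0n)}$. Guaranteeing this value through added noise alone takes $\sigma=\sqrt{c_0n}$ in the worst case. For fixed $\gamma$, Theorem 1 needs only $\sigma=O(\sqrt{d\log(n/\delta)})$. When $n\gg d\log(n/\delta)$, this is negligible beside the sampling error.

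The theorem also applies to the informed adversary of [22] if the mechanism samples. Suppose it secretly keeps each record independently with probability $r$, and that $|f(x)|\le\Delta$. The other records $x_1,\dots,x_n$ then form a crowd even though their values are known, with

$$V=\sigma^2I+r(1-r)\sum_jf(x_j)f(x_j)^\top.$$

Under (2), their sampling error counts as Gaussian noise. This remains true if the adversary is told that the target was kept.

Neither example requires the response to be close to Gaussian, and in general it is not. Take a histogram with $\lceil\sigma^2\rceil$ individuals per cell, each present with probability $\frac13$, and let $\sigma=\ln n$. There are $d=\Theta(n/\sigma^2)$ independent coordinates, each with skewness $\Theta(1/\sigma)$. The sum of their standardized cubes has mean $\Theta(d/\sigma)$ and standard deviation $O(\sqrt d)$. So the total variation distance between $Y$ and $N(\mathbb EY,V)$ tends to $1$. Yet Theorem 1 applies with $\delta=1/n$ and $\gamma\to0$. The adversary can tell that the response is not Gaussian, but gains almost nothing from this in identifying the target.

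## 6. CONCLUSION

For additive queries on independent records, Gaussian noise of order $\Delta\sqrt{\log n}$ reduces identification risk to a covariance calculation in any dimension. With noise of smaller order, or with Laplace noise up to a small power of $n$, the same calculation can understate the adversary's advantage by a polynomial factor.

Our constants are large, and those in the positive and negative results do not match. We have not treated adaptively chosen queries or dependent records, including samples of fixed size drawn without replacement. Sharper constants and these two extensions are the main steps toward using the result to set noise levels in practice.
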